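\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\one}{\mathbf{1}}

\title{The stop-loss tail of the binomial:\\
a short proof of the expansion, by positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Bin(N,p)$ and $0<r<p<1$. Elezovi\'c recently expanded the stop-loss tail
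$\E[(Nr-X)^+]$, divided by the mass at $\lfloor Nr\rfloor$, in powers of $N^{-1}$, with
coefficients in closed form. We give a short proof of his theorem. The normalised masses
solve an equation $w=\one-N^{-1}Vw$, in which the summation operator $V$ preserves
positivity. Iterating the equation produces the coefficients and the remainder together,
and the remainder is controlled by $0\le w\le1$ alone.

The argument also gives a stronger conclusion: for every $N\ge1$ and at every order, the
error lies between zero and the first omitted term.
\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:intro}

Let $X\sim\Bin(N,p)$ with $N\ge1$, and fix a centre $Nr$ with $0<r<p<1$. (A centre above
the mean is brought to this case by passing to $N-X$.) Put $m:=\lfloor Nr\rfloor$ and
$b(y):=\Pr\{X=y\}$. Then
\begin{equation}\label{eq:T}
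	\E|X-Nr|=N(p-r)+2\,b(m)\,T_N,\qquad T_N:=\frac{\E[(Nr-X)^+]}{b(m)} .
\end{equation}
Our subject is the expansion of $T_N$ in powers of $N^{-1}$.

\paragraph{What is known}
For tail probabilities at a distance of order $N$ from the mean, the leading term goes back
to Bahadur and Rao~\cite{bahadur_rao}, and Timashev~\cite{timashev} obtained a complete
expansion in the binomial case. Two-sided bounds for the ratio of a binomial tail
probability to its last mass were given by Bahadur~\cite{bahadur} and by Zhu, Li and
Hayashi~\cite{zlh}.

The theorem reproved here is due to Elezovi\'c~\cite[Theorem~3.2]{elezovic}. It expresses
all the coefficients of $T_N$ through Bernoulli polynomials, the Bell recursion and Eulerian
polynomials. His proof, the only one we know, cuts the sum defining $T_N$ after about
$(\log N)^2$ terms and estimates the discarded tails. On the remaining range it truncates a
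logarithmic series and expands its exponential. This leaves powers of $\log N$ in the
error, which are removed by going one order further.

A series is called \emph{enveloping} if each remainder lies between zero and the first
omitted term; see P\'olya and Szeg\H{o}~\cite[Part~One, Ch.~4]{polya_szego}. For the
logarithm of the normalised mean absolute deviation about an integer \emph{mean}, this
property was derived from Binet's integral in \cite{elezovic_local,elezovic_env}. Those are
different series from the one studied here.

\paragraph{What this note adds}
We replace the analytic part of the proof by one inequality.

\begin{itemize}
	\item \textbf{The short proof} (Proposition~\ref{prop:equation},
	Theorem~\ref{thm:main}). The recurrence between neighbouring masses is summed to a linear
	equation with a positive kernel, and that equation is iterated. The resulting bound holds
	for every term of the tail at once, so there is no cut-off, no truncated logarithm or
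	exponential, and no logarithmic loss to remove.
	\item \textbf{The enveloping property} (Theorem~\ref{thm:main}(ii)). The same inequality
	shows that consecutive partial sums enclose $T_N$, for all $N\ge1$ and all $0<r<p<1$. We
	have not found this statement in the literature.
	\item \textbf{The error constant} (\S\ref{sec:constant}). As a supplement, we bound every
	coefficient explicitly from both sides. The proof of the theorem does not use this.
\end{itemize}

The method is the classical one of successive approximations for a Volterra equation. Its
model is the familiar proof that the Taylor polynomials of $y(t)=e^{-t}$ enclose it for
$t\ge0$, by iterating $y=1-\int_0^t y$ and using $0\le y\le1$. The computation that
identifies the coefficients with Bernoulli polynomials is taken from \cite{elezovic}; we
repeat it in full, and need it only for formal power series. No result of the papers cited is
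assumed.

We write $q:=1-p$, $\bar r:=1-r$, and
\[
	\theta_N:=Nr-m\in[0,1),\qquad \rho:=\frac{rq}{\bar rp}\in(0,1).
\]
Sequences are indexed by the integers $j\ge0$, inequalities between them are pointwise, and
$\one$ is the constant sequence $1$.

% =====================================================================
\section{The finite identity}
\label{sec:finite}

For $\theta\in[0,1)$, define an operator $V$ on sequences by
\begin{equation}\label{eq:V}
\begin{gathered}
	(Vf)(j):=\sum_{i=1}^{j}\bigl[\alpha_i\,f(i-1)+\beta_i\,f(i)\bigr],\\
	\alpha_i:=\frac{\theta+i-1}{r},\qquad \beta_i:=\frac{\theta+i}{\bar r}.
\end{gathered}
\end{equation}
It is linear and $\alpha_i,\beta_i\ge0$, so it preserves inequalities: $f\le g$ implies
$Vf\le Vg$. Now normalise the masses below the centre by putting
\begin{equation}\label{eq:w}
	w(j):=\rho^{-j}\,\frac{b(m-j)}{b(m)},\qquad\text{so that}\qquad
	T_N=\sum_{j\ge0}(\theta_N+j)\,\rho^{\,j}\,w(j).
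\end{equation}
Here $w(0)=1$, and $w(j)=0$ for $j>m$.

\begin{proposition}[The equation for the masses]\label{prop:equation}
	With $\theta=\theta_N$,
	\begin{equation}\label{eq:volterra}
		w=\one-N^{-1}Vw\qquad\text{and}\qquad 0\le w\le\one .
	\end{equation}
\end{proposition}

\begin{proof}
	For every $i\ge1$,
	\[
		(N-m+i)\,p\,b(m-i)=(m-i+1)\,q\,b(m-i+1).
	\]
	For $i\le m$ this is the usual ratio of neighbouring masses, and for $i>m$ both sides are
	zero. Since $N-m+i=N\bar r\,(1+\beta_i/N)$ and $m-i+1=Nr\,(1-\alpha_i/N)$, the identity
	reads
	\begin{equation}\label{eq:recurrence}
		(1+\beta_i/N)\,w(i)=(1-\alpha_i/N)\,w(i-1).
	\end{equation}
	Thus $w(i)-w(i-1)=-N^{-1}[\alpha_iw(i-1)+\beta_iw(i)]$, and summing over $1\le i\le j$
	gives the equation. By its definition $w\ge0$. Hence $Vw\ge0$, and the equation gives
	$w\le\one$.
\end{proof}

% =====================================================================
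\section{The expansion: coefficients and remainder}
\label{sec:expansion}

The coefficients are defined as in \cite{elezovic}. Let $B_k$ be the Bernoulli polynomials
and $\Xi_k(r):=r^{-k}+(-1)^{k+1}\bar r^{-k}$. For $k\ge1$ put
\begin{equation}\label{eq:P}
\begin{aligned}
	P_k(j):={}&-\frac{\Xi_k(r)}{k(k+1)}\bigl[B_{k+1}(\theta+j)-B_{k+1}(\theta)\bigr]\\
	&-\frac{(-1)^{k+1}}{k\,\bar r^{\,k}}\bigl[(\theta+j)^k-\theta^k\bigr],
\end{aligned}
\end{equation}
and define polynomials $Q_k(j)$ and numbers $S_k(\theta)$, for $k\ge0$, by
\begin{gather}
	Q_0:=1,\qquad k\,Q_k=\sum_{i=1}^{k}i\,P_i\,Q_{k-i}\quad(k\ge1),\label{eq:Q}\\
	S_k(\theta):=\sum_{j\ge0}(\theta+j)\,\rho^{\,j}\,Q_k(j).\label{eq:S}
\end{gather}
Finally, let $M_i:=\sum_{j\ge0}j^i\rho^{\,j}$. From $M_0=(1-\rho)^{-1}$ and
$M_{i+1}=\rho\,dM_i/d\rho$ we see that $(1-\rho)^{i+1}M_i$ is a polynomial in $\rho$; for
$i\ge1$ it is $\rho$ times the $i$-th Eulerian polynomial.

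\begin{theorem}[The expansion, with an enveloping remainder]\label{thm:main}
	Let $0<r<p<1$.

	\emph{(i)} We have $\deg_jP_k\le k+1$, and equality fails exactly when $\Xi_k(r)=0$, that
	is, when $k$ is even and $r=\tfrac12$. Always $\deg_jQ_k=2k$. The coefficient
	$S_k(\theta)$ is a linear combination of $M_0,\dots,M_{2k+1}$, and is a polynomial in
	$\theta$ with coefficients rational in $\rho$ and $r$. With $c:=r-\tfrac12$,
	\begin{align*}
		S_0(\theta)&=\theta M_0+M_1,\\
		S_1(\theta)&=-\frac1{r\bar r}\Bigl[\theta(\theta+c)M_1
		+\bigl(\tfrac32\theta+c\bigr)M_2+\tfrac12M_3\Bigr].
	\end{align*}

	\emph{(ii)} For all integers $N\ge1$ and $K\ge0$, the remainder
	\[
		\Delta_K:=T_N-\sum_{k=0}^{K}\frac{S_k(\theta_N)}{N^k}
	\]
	satisfies
	\begin{equation}\label{eq:envelope}
		0\le(-1)^{K+1}\Delta_K\le(-1)^{K+1}\,\frac{S_{K+1}(\theta_N)}{N^{K+1}} .
	\end{equation}

	\emph{(iii)} For each fixed $K\ge0$ we have $\Delta_K=O(N^{-(K+1)})$, uniformly in
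	$\theta_N\in[0,1)$ and for $(p,r)$ in any compact subset of $\{0<r<p<1\}$.
\end{theorem}

Parts (i) and (iii) are Theorem~3.2 of \cite{elezovic}, and part (ii) is the strengthening.
The growth of the implied constant as $\rho\uparrow1$, also noted there, is made explicit
in Remark~\ref{rem:sharp}.

\begin{proof}
	\emph{Step 1: the coefficients are the iterates of $V$.} We show that
	\begin{equation}\label{eq:iterates}
		Q_k=(-V)^k\one\qquad(k\ge0).
	\end{equation}
	Consider the formal power series
	\[
		F_j(x):=\prod_{i=1}^{j}\frac{1-\alpha_ix}{1+\beta_ix},\qquad F_0:=1 .
	\]
	The coefficient of $x^k$ in $\log F_j$ is
	$-\frac1k\sum_{i=1}^j[\alpha_i^k+(-1)^{k+1}\beta_i^k]$. This equals $P_k(j)$, because
	Bernoulli's summation formula gives
	\begin{align*}
		\sum_{i=1}^{j}(\theta+i-1)^k&=\frac{B_{k+1}(\theta+j)-B_{k+1}(\theta)}{k+1},\\
		\sum_{i=1}^{j}(\theta+i)^k&=\sum_{i=1}^{j}(\theta+i-1)^k+(\theta+j)^k-\theta^k .
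	\end{align*}
	The identity $F_j'=F_j\,(\log F_j)'$ then shows that the coefficients of $F_j$ obey
	\eqref{eq:Q}, so $F_j=\sum_kQ_k(j)x^k$. On the other hand,
	$(1+\beta_ix)F_i=(1-\alpha_ix)F_{i-1}$. Summing this as we summed \eqref{eq:recurrence}
	gives $F=\one-xVF$. Comparing coefficients of $x^k$ yields $Q_k=-VQ_{k-1}$, which proves
	\eqref{eq:iterates}.

	\emph{Step 2: the degrees.} The coefficient of $j^{k+1}$ in \eqref{eq:P} is
	$-\Xi_k(r)/(k(k+1))$, and no higher power occurs. Since $\Xi_k(r)$ is positive for odd
	$k$ and equals $r^{-k}-\bar r^{-k}$ for even $k$, the claim about $P_k$ follows. If $f$ is
	a polynomial of degree $d$, the summand in \eqref{eq:V} has degree exactly $d+1$ in $i$,
	because $1/r+1/\bar r\ne0$; hence $Vf$ has degree $d+2$. By \eqref{eq:iterates},
	$\deg_jQ_k=2k$.

	By \eqref{eq:P} and \eqref{eq:Q}, $Q_k$ is a polynomial in $j$, $\theta$, $1/r$ and
	$1/\bar r$. So $S_k$ is a combination of $M_0,\dots,M_{2k+1}$ whose coefficients are
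	polynomials in $\theta$, $1/r$ and $1/\bar r$. Since
	$r\bar r\,(\alpha_i+\beta_i)=\theta+i-\bar r$,
	\begin{equation}\label{eq:Q1}
		Q_1(j)=-(V\one)(j)=-\frac{\tfrac12j^2+(\theta+c)j}{r\bar r}.
	\end{equation}
	Inserting $Q_0$ and $Q_1$ in \eqref{eq:S} gives $S_0$ and $S_1$, and (i) is proved.

	\emph{Step 3: the remainder.} Take $\theta=\theta_N$ and $n:=K+1$. Substitute the equation
	\eqref{eq:volterra} into itself repeatedly and use \eqref{eq:iterates}:
	\[
		w=\sum_{k=0}^{n-1}N^{-k}Q_k+(-N)^{-n}\,V^nw .
	\]
	As $0\le w\le\one$ and $V$ preserves inequalities, $0\le V^nw\le V^n\one=(-1)^nQ_n$.
	Therefore, for every $j\ge0$,
	\begin{equation}\label{eq:pointwise}
		0\le(-1)^n\Bigl[w(j)-\sum_{k=0}^{n-1}\frac{Q_k(j)}{N^{k}}\Bigr]
		\le(-1)^n\,\frac{Q_n(j)}{N^{n}} .
	\end{equation}
	Multiply by $(\theta_N+j)\rho^{\,j}\ge0$ and sum over $j\ge0$. The sums converge
	absolutely, since the $Q_k$ are polynomials and $\rho<1$. By \eqref{eq:w} and
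	\eqref{eq:S} the result is \eqref{eq:envelope}. Part (iii) follows, because by Step~2
	$S_{K+1}$ is a continuous function of $(\theta,p,r)$ on $[0,1]\times\{0<r<p<1\}$.
\end{proof}

\begin{remark}[Other weights]\label{rem:weights}
	The inequality \eqref{eq:pointwise} may be summed against $g(j)\rho^{\,j}$ for any
	$g\ge0$ of polynomial growth. The choice $g=\one$ gives an enveloping expansion of
	$\Pr\{X\le m\}/b(m)$. When $Nr$ is an integer, the case $n=1$ becomes, by \eqref{eq:Q1},
	\[
		\frac1{1-\rho}-\frac{r\bar r\,pq}{N(p-r)^3}\le\frac{\Pr\{X\le m\}}{b(m)}
		\le\frac1{1-\rho}.
	\]
	These two bounds are contained in \cite[Theorem~2.1 and Lemma~4.1]{zlh}; thus
	\eqref{eq:pointwise} continues them to all orders.
\end{remark}

% =====================================================================
\section{The error constant, and the range of the expansion}
\label{sec:constant}

By \eqref{eq:envelope}, a bound for the coefficients is also a bound for the error.
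Positivity of $V$ supplies such a bound.

\begin{proposition}[Two-sided bounds]\label{prop:bounds}
	For $0<r<p<1$, $0\le\theta<1$ and $k\ge0$,
	\begin{equation}\label{eq:bounds}
		\rho^{\,2k+1}C_k\le(-1)^kS_k(\theta)\le C_k,\qquad
		C_k:=\frac{(2k+1)!!}{(r\bar r)^k\,(1-\rho)^{2k+2}} .
	\end{equation}
\end{proposition}

\begin{proof}
	Let $u_n(j):=j(j-1)\cdots(j-n+1)$ and $v_n(j):=(j+1)(j+2)\cdots(j+n)$, with
	$u_0=v_0=\one$. These sequences are nonnegative and nondecreasing, and
	\begin{equation}\label{eq:uv}
		u_{n+1}(j)\le j\,u_n(j),\qquad (j+1)\,v_n(j)\le v_{n+1}(j).
	\end{equation}
	Since $r\bar r\,(\alpha_i+\beta_i)=\theta+i-\bar r$ lies between $i-1$ and $i+1$,
	\begin{align*}
		r\bar r\,(Vu_n)(j)&\ge\sum_{i=1}^{j}(i-1)\,u_n(i-1)
		\ge\sum_{i=0}^{j-1}u_{n+1}(i)=\frac{u_{n+2}(j)}{n+2},\\
		r\bar r\,(Vv_n)(j)&\le\sum_{i=1}^{j}(i+1)\,v_n(i)
		\le\sum_{i=0}^{j}v_{n+1}(i)=\frac{v_{n+2}(j)}{n+2}.
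	\end{align*}
	Induction on $k$ now gives $u_{2k}\le2^kk!\,(r\bar r)^k\,V^k\one\le v_{2k}$. Multiplying
	by $\theta+j$, and using \eqref{eq:iterates} and \eqref{eq:uv}, we get
	\[
		u_{2k+1}(j)\le2^kk!\,(r\bar r)^k\,(\theta+j)\,(-1)^kQ_k(j)\le v_{2k+1}(j).
	\]
	Sum against $\rho^{\,j}$. By the binomial series,
	\[
		\sum_{j\ge0}u_n(j)\rho^{\,j}=\frac{n!\,\rho^{\,n}}{(1-\rho)^{n+1}},\qquad
		\sum_{j\ge0}v_n(j)\rho^{\,j}=\frac{n!}{(1-\rho)^{n+1}},
	\]
	and $(2k+1)!=2^kk!\,(2k+1)!!$ completes the proof.
\end{proof}

\begin{remark}[The constant cannot be much smaller]\label{rem:sharp}
	Fix $r$ and let $\rho\uparrow1$ in \eqref{eq:bounds}. Then
	\[
		(1-\rho)^{2k+2}S_k(\theta)\longrightarrow\frac{(-1)^k(2k+1)!!}{(r\bar r)^{k}},
	\]
	uniformly in $\theta$, which is the limit in \cite[Corollary~3.4]{elezovic}. Moreover
	$\Delta_K=S_{K+1}(\theta_N)N^{-(K+1)}+\Delta_{K+1}$, so \eqref{eq:envelope} and
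	\eqref{eq:bounds} give, for every $N\ge1$,
	\[
		\rho^{\,2K+3}C_{K+1}-\frac{C_{K+2}}{N}\le N^{K+1}|\Delta_K|\le C_{K+1}.
	\]
	Letting $N\to\infty$, we see that the best constant in Theorem~\ref{thm:main}(iii), at a
	given $(p,r)$, lies between $\rho^{\,2K+3}C_{K+1}$ and $C_{K+1}$. For fixed $r$ it
	therefore grows like $(1-\rho)^{-(2K+4)}$ as $\rho\uparrow1$.
\end{remark}

\begin{corollary}[A moving centre]\label{cor:moving}
	Put $a:=(p-r)\sqrt{N/(pq)}$. For all $N\ge1$, $K\ge0$ and $0<r<p<1$,
	\[
		\frac{|\Delta_K|}{S_0(\theta_N)}\le\frac{(2K+3)!!}{\rho^{\,K+2}\,a^{2K+2}} .
	\]
\end{corollary}

\begin{proof}
	We have $|\Delta_K|\le C_{K+1}N^{-(K+1)}$ and $S_0(\theta_N)\ge\rho(1-\rho)^{-2}$. Since
	$1-\rho=(p-r)/(\bar rp)$, we also have $Nr\bar r(1-\rho)^2=\rho a^2$.
\end{proof}

The expansion thus remains valid when $p$ and $r$ vary with $N$, with relative error
$O(a^{-2K-2})$ for fixed $K$, provided that $\rho$ stays away from $0$ and $a\to\infty$. For
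bounded $a$ the inequalities still hold, but the error bound no longer tends to zero. That
range is covered by Temme's uniform expansion of the incomplete beta function~\cite{temme}.

% =====================================================================
\begin{thebibliography}{9}

\bibitem{bahadur}
R.~R. Bahadur, ``Some approximations to the binomial distribution function,''
\emph{Ann. Math. Statist.}, vol.~31, pp.~43--54, 1960.

\bibitem{bahadur_rao}
R.~R. Bahadur and R.~R. Rao, ``On deviations of the sample mean,''
\emph{Ann. Math. Statist.}, vol.~31, pp.~1015--1027, 1960.

\bibitem{elezovic}
N.~Elezovi\'c, ``Absolute deviations of the binomial about a prescribed centre: the tail
expansion in closed form,'' preprint, arXiv:2609.19064, 2026.

\bibitem{elezovic_local}
N.~Elezovi\'c, ``Local binomial expansions with an Appell shift, and the mean absolute
deviation of the binomial distribution,'' preprint, arXiv:2607.18494, 2026.

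\bibitem{elezovic_env}
N.~Elezovi\'c, ``The mean absolute deviation of the classical discrete distributions:
collapse identities, complete asymptotic expansions, and enveloping series,'' preprint,
arXiv:2608.06232, 2026.

\bibitem{polya_szego}
G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis I}. Springer, Berlin,
1972.

\bibitem{temme}
N.~M. Temme, ``Uniform asymptotic expansions of the incomplete gamma functions and the
incomplete beta function,'' \emph{Math. Comp.}, vol.~29, pp.~1109--1114, 1975.

\bibitem{timashev}
A.~N. Timashev, ``On asymptotic expansions in the domain of large deviations for binomial
and Poisson distributions,'' \emph{Teor. Veroyatnost. i Primenen.}, vol.~43, no.~1,
pp.~57--68, 1998.

\bibitem{zlh}
H.~Zhu, Z.~Li and M.~Hayashi, ``Nearly tight universal bounds for the binomial tail
probabilities,'' preprint, arXiv:2211.01688, 2022.

\end{thebibliography}

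\end{document}
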